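# The Computational Limit of High-Quantile Regression under Data Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far into the tail a sparse quantile regression can be estimated in polynomial time when a fraction $\delta$ of the $n$ observations is arbitrary in both covariates and response. With $s$ relevant variables and quantile level $1-\alpha$, the minimax error in units of the tail scale is $\{s/(n\alpha)\}^{1/2}+\delta/\alpha$, up to logarithmic factors. We show that polynomial-time estimators pay exactly one more term, $\{\delta^2s^2/(n\alpha^3)\}^{1/4}$. The upper bound is attained by a reweighted gradient method, and the lower bound holds under the bipartite planted clique conjecture. Thus a contamination level at which median regression is solved optimally can put a polynomial range of estimable quantiles beyond efficient computation. For independent noise with any log-concave density, a single suitably chosen quantile level matches a statistical query lower bound. For uniform, exponential and also Pareto noise, the resulting rate is $s/n+\delta+(\delta^2s^2/n)^{1/3}$, whereas exhaustive search attains $s/n+\delta$.

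**Keywords:** contaminated data, high-dimensional regression, high-quantile regression, planted clique, statistical-computational gap

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) at a level $1-\alpha$ close to one relies on only about $n\alpha$ observations; see Chernozhukov (2005) for fixed dimensions and Tang et al. (2024) for high dimensions. A few outliers can therefore make up a large share of the relevant data.

This interaction is the subject of *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*, cited below as SHQR. That paper bounds the error of a smoothed estimator when the responses follow the gross error model of Huber (1964). It also suggests that a more extreme level makes the estimate harder to compute. The evidence is that a region of strong convexity shrinks, which concerns one convex objective and leaves other algorithms untouched. Is there an intrinsic computational obstacle, and at which level does it begin?

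We answer this question when entire cases may be contaminated, as in the wine data analyzed in SHQR. Define

$$
\rho_{\rm stat}(\alpha)=\sqrt{\frac{s}{n\alpha}}+\frac{\delta}{\alpha},\qquad
\rho_{\rm comp}(\alpha)=\rho_{\rm stat}(\alpha)+\left(\frac{\delta^2s^2}{n\alpha^3}\right)^{1/4}. \tag{1}
$$

Up to logarithmic factors, these are the optimal errors, relative to the tail scale, of arbitrary and of polynomial-time estimators. The second claim assumes the bipartite planted clique conjecture and a dimension $p\gg s^2$. The deepest attainable levels are accordingly

$$
\alpha_{\rm stat}=\frac sn+\delta,\qquad
\alpha_{\rm comp}=\frac sn+\delta+\left(\frac{\delta^2s^2}{n}\right)^{1/3}. \tag{2}
$$

For example, take $\sqrt n$ relevant variables and $\sqrt n$ outliers. At the median, the minimax rate $n^{-1/4}$ is attained in polynomial time. The data determine the quantile function down to $\alpha\approx n^{-1/2}$, but efficient estimation stops at $\alpha\approx n^{-1/3}$.

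The closest earlier work is Brennan and Bresler (2020). For robust sparse estimation of a Gaussian mean and for regression with Gaussian noise, they derive from planted clique variants the barrier that corresponds to the last term of (1) with $\alpha$ fixed. Efficient robust sparse regression at the center of the distribution is studied by Balakrishnan et al. (2017), Liu et al. (2020), Diakonikolas et al. (2024), and Liu and Novikov (2024), with sample sizes of order at least $s^2$. Diakonikolas et al. (2026) find a logarithmic gap in the error when covariates are clean and the noise is Gaussian. Without contamination, fast rates under nonregular or log-concave noise appear in Smith (1994) and Compton and Schramm (2026). To our knowledge, the dependence of the computational limit on the quantile level, and on the noise distribution, has not been determined before.

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

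Throughout, $\ell=\log n$, $A\ge400$ is a fixed constant, and $n$ is sufficiently large in terms of $A$. Positive constants $c,C$ may depend on $A$. We write $a\lesssim b$ if $a\le\ell^{C'}b$ for a universal $C'$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|z\|_{(q)}$ is the maximum of $\langle u,z\rangle$ over $q$-sparse unit vectors $u$. Algorithms may use real arithmetic and sample uniform and Gaussian variables.

## 2 High-Quantile Regression with Contaminated Cases

We observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ from $(1-\delta)P+\delta Q$, where $Q$ is arbitrary. Equivalently, their law is any probability measure that dominates $(1-\delta)P$ setwise. Under $P$,

$$
y=b_0+\langle\theta_0,x\rangle+\epsilon,\qquad P(\epsilon>0\mid x)=\alpha\le 1/2 .
$$

**Assumption 1.**

(a) $Ex=0$, $Ee^{\langle\lambda,x\rangle}\le e^{A\|\lambda\|^2}$ for all $\lambda$, and $\Sigma=Exx^\top$ has smallest eigenvalue at least $1/A$.

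(b) Given $x$, the variable $\epsilon$ has a density, which lies between $\alpha/(A\sigma)$ and $A\alpha/\sigma$ on $[-\sigma,\sigma]$.

(c) $\|\theta_0\|_0\le s$ and $\|\theta_0\|\le r$, where $1\le s\le p\le n^A$ and $\sigma\le r\le n^A\sigma$.

(d) If $n\alpha>s^2$, then $\Sigma=I$.

Part (b) defines the tail scale $\sigma$. It is of order $\{\log(1/\alpha)\}^{-1/2}$ for Gaussian tails and $\alpha^{-\beta}$ for generalized Pareto tails with index $\beta$. The noise may otherwise depend on $x$ in any way.

Part (d) imposes nothing when there are at most $s^2$ expected exceedances. If it is dropped, the proof below adds $(\delta/\alpha)^{1/2}$ to the polynomial-time error, which leaves the threshold $\alpha_{\rm comp}$ unchanged.

Once the intercept is minimized out, the gradient of the population check loss is $-\alpha$ times the mean covariate among the top $\alpha$-fraction of residuals. Our estimator follows a robust estimate of that mean. Put

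$$
k=\min(p,s+\lceil64s\ell^8\rceil),\quad q=\min(p,3k),\quad J=\lceil\ell^6\rceil,\quad \chi=\ell^{-2}.
$$

Split the data into $2J+1$ batches of size $m=\lfloor n/(2J+1)\rfloor$, and let

$$
d=\lceil2\delta m+\ell^2\rceil,\qquad B=\{\ell^3d(d+q)\}^{1/2},\qquad r_j=r(1-\chi^2/4)^j .
$$

Starting from $\theta^{0}=0$, repeat the following for $j=0,\dots,J-1$.

1. In a fresh batch, let $b$ be the $\lceil\alpha m\rceil$-th largest residual $y_i-\langle\theta^j,x_i\rangle$.
2. In another fresh batch, collect the covariates $x_1,\dots,x_N$ whose residuals exceed $b$.
3. Choose weights $w_i$ as described below, and set $z=\sum_{i\le N} w_ix_i$.
4. Obtain $\theta^{j+1}$ by keeping the $k$ largest entries, in absolute value, of $\theta^j+\tfrac12\chi r_jz/\|z\|_{(q)}$.

No move is made if the step is undefined. The output is $\hat\theta=\theta^J$, together with the $\hat b$ given by Step 1 for $\hat\theta$ on the last batch. We consider three choices of weights.

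*Semidefinite weights* minimize, to additive accuracy one,

$$
\max_{U\in\mathcal U}\sum_iw_ix_i^\top Ux_i,\qquad 
\mathcal U=\Big\{U\succeq0:\operatorname{tr}U=1,\ \sum_{i,j}|U_{ij}|\le q\Big\},
$$

over $w\in[0,1]^N$ with $\sum_i(1-w_i)\le d$. This convex program is solvable in polynomial time.

*Exhaustive weights* are the indicator of any set $V$ with $|V|\ge N-d$ such that $\|\sum_{i\in T}x_i\|_{(q)}\le B$ for all $T\subset V$ with $|T|\le d$.

*Unit weights* are $w_i=1$.

The procedure uses $\alpha,\delta,s,r$, but not the tail scale or tail index. The semidefinite relaxation follows Balakrishnan et al. (2017), and the exhaustive rule is the resilience criterion of Steinhardt et al. (2018). Thresholded gradient steps of this kind appear in Jain et al. (2014) and Liu et al. (2020). Conditioning on the response to obtain a mean estimation problem is used by Diakonikolas et al. (2024).

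## 3 Main Results

### 3.1 Attainable Rates

**Theorem 3.1.** *There is a universal $C_0$ such that, under Assumption 1 and provided $\rho\le\ell^{-C_0}$,*

$$
\|\hat\theta-\theta_0\|+|\hat b-b_0|\le\ell^{C_0}\sigma\rho
$$

*with probability at least $1-1/n$ in each of the following cases.*

(a) *Semidefinite weights are used, and $\rho=\rho_{\rm comp}(\alpha)$.*

(b) *Exhaustive weights are used, and $\rho=\rho_{\rm stat}(\alpha)$.*

(c) *Unit weights are used, $Q$ has the same covariate distribution as $P$, and $\rho=\rho_{\rm stat}(\alpha)$.*

(d) *Semidefinite weights are used, $s=p$, $\Sigma=I$, and $\rho=\rho_{\rm stat}(\alpha)$.*

Part (c) covers the contamination model of SHQR. For generalized Pareto tails it gives $\alpha^{-\beta}\rho_{\rm stat}(\alpha)$ up to logarithms, compared with $s^{1/2}\alpha^{-2-2\beta}\{\delta+(\log p/n)^{2/7}\}$ in their Corollary 3.9. By parts (c) and (d), $\rho_{\rm stat}$ is efficiently attainable with clean covariates, and also in the isotropic low-dimensional problem. We next show that this fails when sparsity and contaminated covariates occur together.

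### 3.2 Statistical and Computational Lower Bounds

We use the bipartite planted clique conjecture; see Brennan and Bresler (2020, Conjecture 2.3).

**Assumption 2.** Consider testing an $M\times p$ matrix of independent fair bits against the same matrix with a uniformly random $K\times s$ submatrix set to one. Suppose that $M,p\to\infty$ are polynomially related, $K=o(\sqrt M)$ and $s=o(\sqrt p)$. Then no randomized polynomial-time test has error probabilities summing to at most $1/2$ at all large sizes.

Say that an estimator *attains* error $e$ if $\|\hat\theta-\theta_0\|\le e$ with probability at least $2/3$, for every $P$ satisfying Assumption 1, every $Q$, and all large $n$.

**Theorem 3.2.** *Consider any sequence of parameters allowed by Assumption 1.*

(a) *If $s\to\infty$, no estimator attains error $\ell^{-5}\sigma\min\{1,\rho_{\rm stat}(\alpha)\}$.*

(b) *If $s\ge n^{1/A}$, $s^2=o(p)$ and Assumption 2 holds, no polynomial-time estimator attains error $\ell^{-5}\sigma\min\{1,\rho_{\rm comp}(\alpha)\}$.*

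The computational term dominates when $n\delta^2/s^2\ll\alpha\ll n\delta^2$. In particular, with at most $\sqrt n$ outliers it matters only as $\alpha\to0$.

The three terms also have a common interpretation. For the quantile score $\psi=1\{\epsilon>0\}-\alpha$, the quantity $\alpha\rho_{\rm comp}(\alpha)$ is of order

$$
\|\psi\|_{L^2}\sqrt{s/n}+\|\psi\|_{L^\infty}\,\delta+\|\psi\|_{L^4}(\delta^2s^2/n)^{1/4}.
$$

The first two norms are the classical measures of variability and gross-error sensitivity. The cost of computation is governed by the fourth moment, which at high quantiles is large relative to the variance.

For either subscript in (1) and (2),

$$
a^{1/2}\rho_\bullet(a)\text{ is nonincreasing in }a,\qquad 1/3\le\rho_\bullet(\alpha_\bullet)\le3. \tag{3}
$$

The two theorems therefore give the following.

**Corollary 3.3.** *Assume the conditions of Theorem 3.2(b) and fix $\kappa>0$. If $\alpha\ge n^\kappa\alpha_{\rm comp}$, error $\sigma n^{-\kappa/2+o(1)}$ is attainable in polynomial time. If $n^\kappa\alpha_{\rm stat}\le\alpha\le\alpha_{\rm comp}$, the same error is attainable by exhaustive search, but no polynomial-time estimator attains even $\sigma\ell^{-6}$.*

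### 3.3 Independent Noise with a Known Distribution

The hard distributions in Theorem 3.2 are heteroscedastic. We now show that a gap remains in the classical model

$$
y=\langle\theta_0,x\rangle+\epsilon,\qquad x\sim N(0,I_p),\qquad \epsilon\text{ independent of }x, \tag{4}
$$

where $\epsilon$ has a known density $f$ and distribution function $F$. As before, $\|\theta_0\|_0\le s$, $\|\theta_0\|\le r$, $p\le n^A$, and cases are contaminated with probability $\delta$.

We scale so that $\sup f=1$ and take $1\le r\le n^{A-2}$. The density may be any log-concave one, possibly depending on $n$. It may also be generalized Pareto with a fixed index $\beta\ge-1$, in which case $A$ is taken large in terms of $\beta$. Define

$$
I_f(a)=f\{F^{-1}(a)\}+f\{F^{-1}(1-a)\},\qquad
\mathcal R(f)=\min_{\alpha_{\rm comp}\le a\le1/2}\frac{a\,\rho_{\rm comp}(a)}{I_f(a)} .
$$

A *statistical query algorithm* (Feldman et al., 2017) adaptively submits functions $\phi(x,y)\in[0,1]$. If $\phi$ has mean $\mu$ under the contaminated law, an oracle returns any number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu$.

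**Theorem 3.4.** *There is a universal $C_1$ such that the following hold in model (4) when $\alpha_{\rm comp}\le\ell^{-C_1}$.*

(a) *The estimator with semidefinite weights, applied to $y$ or $-y$ at a suitable level, has error at most $\ell^{C_1}\mathcal R(f)$ with probability at least $1-1/n$. With exhaustive weights, "comp" may be replaced by "stat" in the definition of $\mathcal R(f)$.*

(b) *Let $s\ge\ell^2$ and $p\ge s^2$. For every statistical query algorithm making at most $n^{(\log\log n)/10}$ queries, there are $\theta_0$, $Q$ and an oracle for which its error exceeds $\ell^{-9}\mathcal R(f)$ with probability at least $1/2$.*

Part (b) does not use Assumption 2. It says that, up to logarithms, no statistical query algorithm with polynomially many queries improves on one well-chosen quantile regression. For Gaussian noise the median suffices, and the rate is $\rho_{\rm comp}(1/2)$. For generalized Pareto noise $I_f$ is of constant order, so the best level is the most extreme one that computation allows.

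**Corollary 3.5.** *(Generalized Pareto Case) Assume the conditions of Theorem 3.4(b), with generalized Pareto noise of index $\beta\ge-1$. This includes uniform and exponential noise. Up to logarithmic factors, the rate*

$$
s/n+\delta+(\delta^2s^2/n)^{1/3}
$$

*is attained in polynomial time and cannot be improved with polynomially many statistical queries. Exhaustive search attains $s/n+\delta$.*

Thus $s$ outliers leave the rate $s/n$ statistically attainable but raise the efficient rate to $s^{4/3}/n$.

## 4 Conclusion

When outliers affect the covariates, high quantiles are intrinsically harder to compute than central ones, and (1) and (2) quantify the difference. The lower bounds for efficient estimators are conditional on Assumption 2 in the quantile model, and restricted to statistical queries in model (4). All rates are determined only up to logarithmic factors, which we have not optimized. Adaptation to unknown $s$ and $\delta$, the range $s\ll p\ll s^2$, and extrapolation under second-order tail conditions are not addressed here.

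## Appendix: Proofs

### A.1 Proof of Theorem 3.1

By rescaling $y$ and $r$, take $\sigma=1$. Put $N_0=\alpha m$ and $\zeta=\ell^2(\delta/\alpha+N_0^{-1/2})$. Each of $\zeta$, $d/N_0$ and $(q/N_0)^{1/2}$ is $\lesssim\rho_{\rm stat}$, hence at most $\ell^{-3}$ if $C_0$ is large. Also $\alpha,\zeta\ge1/n$. Call an event *likely* if its probability, given the earlier batches, is at least $1-Cn^{-2}$.

It is likely that a batch differs from a $P$-sample in at most $d$ cases. For the current $\theta$, choose thresholds whose residual exceedance probabilities under $P$ are $\alpha(1\pm\zeta)$. By Bernstein's inequality, the observed exceedance counts are likely to be within $d+\ell\sqrt{N_0}\le\zeta N_0/2$ of $(1\pm\zeta)N_0$. The value $b$ of Step 1 then lies between the two thresholds, so

$$
|P(y-\langle\theta,x\rangle>b)/\alpha-1|\le\zeta. \tag{5}
$$

Write $D=\theta_0-\theta$, $W=|b_0-b|+\|D\|$ and $\gamma=\min(W,1)$. Let $\Pi$ be the law of $x$ under $P$ given that the residual exceeds $b$. Denote its mean by $\mu$ and its second moment matrix by $\Sigma_\Pi$.

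**Lemma A.1.** *If (5) holds and $\gamma\ge\ell\zeta$, then*

$$
\langle D,\mu\rangle\ge cW\gamma,\qquad \|\mu\|\le C\ell\gamma,\qquad\|\Sigma_\Pi-\Sigma\|\le C\ell^{3/2}\gamma .
$$

*Every unit projection of $\Pi$ has sub-Gaussian norm at most $C\sqrt\ell$.*

*Proof.* Let $\Delta=b_0-b+\langle D,x\rangle$ and $g(x)=P(\epsilon>-\Delta\mid x)/\alpha-1$. Then $|Eg|\le\zeta$, and $\Pi$ has density $(1+g)/(1+Eg)\le2n$ with respect to the law of $x$. This gives the last claim.

By Assumption 1(b), $g$ has the sign of $\Delta$ and $|g|\ge\min(|\Delta|,1)/A$. Moreover, $|g|\le A|\Delta|$ when $|\Delta|\le1$. Since $E\Delta^2\ge cW^2$ and $E\Delta^4\le CW^4$, the Paley–Zygmund inequality gives $E(g\Delta)\ge cW\gamma$. Hence

$$
\langle D,E(gx)\rangle\ge E(g\Delta)-W\zeta\ge cW\gamma .
$$

As $\mu=E(gx)/(1+Eg)$, the first claim follows.

Next we show $E|g|\le C\sqrt\ell\,\gamma$. If $W\le c/\sqrt\ell$ for a small $c$, then $P(|\Delta|>1)\le n^{-2}$, so $E|g|\le AE|\Delta|+1/n\le C\gamma$. Otherwise $g\ge-1$ gives $E|g|\le Eg+2\le C\sqrt\ell\,\gamma$.

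For a unit vector $u$, truncate $|\langle u,x\rangle|$ at $C\sqrt\ell$ and use $|g|\le n$ beyond that level. This yields $E|g||\langle u,x\rangle|^i\le C\ell^{(1+i)/2}\gamma$ for $i=1,2$. The remaining claims follow, since $\Sigma_\Pi=\{\Sigma+E(gxx^\top)\}/(1+Eg)$. ∎

**Lemma A.2.** *Under the same conditions, let $G$ index the uncontaminated points selected in Step 2, and let $N_1=|G|$. In each case of Theorem 3.1, it is likely that*

$$
\|z/N_1-\mu\|_{(q)}\lesssim\rho+\sqrt{\rho\gamma}.
$$

*Proof.* It is likely that $N_1\ge N_0/2$ and $N-N_1\le d$. Given which cases are contaminated and selected, the points in $G$ are independent with law $\Pi$. The following events are likely.

(i) Every entry of $N_1^{-1}\sum_Gx_i-\mu$ and of $N_1^{-1}\sum_Gx_ix_i^\top-\Sigma_\Pi$ is at most $\ell^2/\sqrt{N_1}$ in absolute value.

(ii) $\sum_{i\in T}\langle u,x_i\rangle^2\le\ell^3(d+q)$ for all $T\subset G$ with $|T|\le d$ and all $q$-sparse unit $u$.

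Event (i) follows from Bernstein's inequality. For (ii), fix $T$, $u$ and a unit vector $a\in\mathbb R^T$. The sum $\sum_T a_i\langle u,x_i\rangle$ has mean at most $C\sqrt{\ell d}$ and centered sub-Gaussian norm at most $C\sqrt\ell$. There are at most $e^{C\ell(d+q)}$ choices of $T$, the support of $u$, and points in $1/4$-nets of the two spheres. A union bound shows that the corresponding submatrices have operator norm at most $C\ell\sqrt{d+q}$.

By convexity, (ii) extends to weights $t_i\in[0,1]$ with $\sum_G t_i\le d$. The Cauchy–Schwarz inequality then gives

$$
\Big\|\sum_Gt_ix_i\Big\|_{(q)}\le B,\qquad\text{where } B/N_1\lesssim\rho_{\rm stat}. \tag{6}
$$

By (i), $\|N_1^{-1}\sum_Gx_i-\mu\|_{(q)}\lesssim\rho_{\rm stat}$. It remains to bound $e=\|z-\sum_Gx_i\|_{(q)}$.

*Case (b).* The set $G$ is admissible by (6). For any admissible $V$, both $V\setminus G$ and $G\setminus V$ have at most $d$ elements, so $e\le2B$.

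*Case (c).* All covariates in the batch are independent and sub-Gaussian. Thus (ii) is likely for the entire batch, and $e\le B$.

*Case (a).* Put $\Gamma=\|\Sigma_\Pi-I\|+q\ell^2/\sqrt{N_1}$. By (i),

$$
\Big|\sum_Gx_i^\top Ux_i-N_1\Big|\le N_1\Gamma\qquad(U\in\mathcal U).
$$

The indicator of $G$ is feasible, and $uu^\top\in\mathcal U$ for every $q$-sparse unit $u$. Hence $\sum_iw_i\langle u,x_i\rangle^2\le N_1(1+\Gamma)+1$. On the other hand, (ii) with $t_i=1-w_i$ gives

$$
\sum_Gw_i\langle u,x_i\rangle^2\ge N_1(1-\Gamma)-\ell^3(d+q).
$$

Subtracting bounds the weighted sum of squares over the at most $d$ outliers. By Cauchy–Schwarz and (6),

$$
e\le3B+(2dN_1\Gamma)^{1/2}.
$$

Assumption 1(a) and (d) imply $\|\Sigma-I\|\le Cs/\sqrt{n\alpha}$, so Lemma A.1 gives $\Gamma\lesssim\gamma+s/\sqrt{n\alpha}$. Since $d/N_1\lesssim\delta/\alpha+1/(n\alpha)$, we obtain $e/N_1\lesssim\rho_{\rm comp}+\sqrt{\rho_{\rm comp}\gamma}$.

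*Case (d).* A net argument and Bernstein's inequality show that the second matrix in (i) is likely to have operator norm $\lesssim\sqrt{p/N_1}$. The argument for (a) then applies with $\Gamma\lesssim\gamma+\rho_{\rm stat}$. ∎

*Convergence of the iteration.* Take $\rho_*=\ell^{C'}\rho$, with $C'$ universal and so large that $\rho_*\ge\ell\zeta$ and the error in Lemma A.2 is at most $\gamma/\ell$ whenever $\gamma\ge\rho_*$. For large $C_0$ we have $\rho_*<1$. The two lemmas show that, when $\|D\|\ge\rho_*$, it is likely that

$$
\langle D,z\rangle\ge\chi\|D\|\,\|z\|_{(q)}>0. \tag{7}
$$

Let $j_*$ be the first $j$ with $r_j<2\rho_*$. Then $j_*\le J$, because $r_J\le n^Ae^{-\ell^2/4}$. We show by induction that $\|\theta^j-\theta_0\|\le r_j$ for $j\le j_*$.

Let $S$ be the support of $\theta_0$ and $T$ the set retained in Step 4. Let $\tilde\theta$ be the vector before thresholding, restricted to $S\cup T\cup\operatorname{supp}\theta^j$. This set has at most $q$ elements, so $\|\tilde\theta-\theta^j\|\le\chi r_j/2$. If $r_j/2\le\|D\|\le r_j$, then (7) gives

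$$
\|\tilde\theta-\theta_0\|^2\le\|D\|^2-\chi^2r_j\|D\|+\chi^2r_j^2/4\le(1-3\chi^2/4)r_j^2 .
$$

If $\|D\|<r_j/2$, the final bound follows from the triangle inequality.

Thresholding does nothing when $k=p$. Otherwise,

$$
\theta^{j+1}-\theta_0=(\tilde\theta-\theta_0)_{S\cup T}-\tilde\theta_{S\setminus T},\qquad
\|\tilde\theta_{S\setminus T}\|^2\le\frac{s}{k-s}\|\tilde\theta_{T\setminus S}\|^2\le\frac{\chi^4}{64}\|\tilde\theta-\theta_0\|^2 .
$$

Thus $\|\theta^{j+1}-\theta_0\|\le(1+\chi^2/8)(1-3\chi^2/8)r_j\le r_{j+1}$, which completes the induction.

At every step, $\theta^{j+1}$ is a nearest $k$-sparse vector to $\tilde\theta$, so $\|\theta^{j+1}-\theta^j\|\le\chi r_j$. Summing over $j\ge j_*$ gives $\|\hat\theta-\theta_0\|\le2\rho_*(1+4/\chi)\lesssim\rho$.

Finally apply (5) to $(\hat\theta,\hat b)$. Either $W<\ell\zeta$, or Lemma A.1 gives $cW\gamma\le C\ell\gamma\|D\|$. In both cases $W\lesssim\rho$. A union bound over the $O(J)$ likely events finishes the proof. ∎

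### A.2 Proof of Theorem 3.2

Again take $\sigma=1$.

*A Gaussian mixture with an exactly linear quantile.* Let $v$ be an $s$-sparse unit vector, $0<\tau\le1/\ell$, $a\in[\alpha/40,\alpha/20]$ and $a_1=ae^{-\tau^2/2}$. Let $\nu_1$ and $\nu_{-1}$ be uniform on $[4,5]$ and $[-5,-4]$. Let $\nu_0$ have survival function

$$
\alpha+\frac{a_1}{1-2a}\{\alpha e^{-t}-(1-\alpha)e^t\},\qquad |t|\le2,
$$

extended linearly to the value $1$ at $-3$ and $0$ at $3$. The displayed function is decreasing and takes values in $(0,1)$, so $\nu_0$ is well defined.

Define a law $H_v$ as follows. Draw $\xi\in\{1,-1,0\}$ with probabilities $(a,a,1-2a)$. Given $\xi$, independently draw $x\sim N(\xi\tau v,I)$ and $y\sim\nu_\xi$. With $t=\tau\langle v,x\rangle$, the density of $x$ relative to $N(0,I)$ is

$$
Z(t)=1-2a+2a_1\cosh t\ge1-a\tau^2,
$$

and the conditional probabilities of $\xi$ are $(a_1e^t,a_1e^{-t},1-2a)/Z(t)$. For $|t|\le1$,

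$$
H_v(y>t\mid x)=\frac{a_1e^t+(1-2a)\alpha+a_1\{\alpha e^{-t}-(1-\alpha)e^t\}}{Z(t)}=\alpha .
$$

For such $t$, direct substitution shows that the conditional density of $y-t$ on $[-1,1]$ lies in $[\alpha/400,\alpha]$.

Let $H_v^\circ$ have the same conditional law of $y$ given $x$, but with $x\sim N(0,I)$. Then

$$
H_v\ge(1-a\tau^2)H_v^\circ . \tag{8}
$$

On the event $|t|>1$, redefine the conditional law of $y-t$ to be the one at $t=0$. This changes either law by at most $e^{-\ell^2/4}$ in total variation, and so changes the law of the whole sample by $o(1)$. After the change, $H_v^\circ$ satisfies Assumption 1 with $\theta_0=\tau v$ and $b_0=0$. So does $H_v$ if $n\alpha\le s^2$. We may therefore work with the unmodified laws.

*Part (a).* The conditional probabilities of $\xi$ at $t$ and at $0$ have chi-square divergence at most $Cat^2e^{2|t|}$ and total variation distance at most $Ca|t|e^{|t|}$. Let $H_0^\circ$ use the probabilities at $t=0$ for all $x$. Then

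$$
{\rm KL}(H_v^\circ\,\|\,H_0^\circ)\le C\alpha\tau^2,\qquad {\rm TV}(H_v^\circ,H_0^\circ)\le C\alpha\tau .
$$

First take $\tau=\ell^{-1}\min[1,\{s/(n\alpha)\}^{1/2}]$. Fano's inequality, applied to a $1/2$-separated set of $e^{cs}$ unit vectors on a fixed support, forces error at least $\tau/4$ with probability $1-o(1)$.

Next, if $\delta>0$, take $\tau=\ell^{-1}\min(1,\delta/\alpha)$, so that ${\rm TV}(H_v^\circ,H_{-v}^\circ)\le\delta$. As in Chen et al. (2018), the normalized maximum of the two densities is a contamination of both. This forces error at least $\tau$ with probability at least $1/2-o(1)$. The two bounds prove (a).

*Part (b).* By the proof of (a), we may assume that $\rho_{\rm stat}\le1/2$ and $\rho_{\rm comp}\ge2\rho_{\rm stat}$ for all large $n$. Put $\eta=\delta/\alpha$ and $\rho_3=(\eta s)^{1/2}(n\alpha)^{-1/4}$, the last term in (1). Then $\eta\le1/2$, $n\alpha\ge s$ and $\eta\sqrt{n\alpha}\ge1$. Set

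$$
M=\lceil n\alpha\rceil,\quad K=\lfloor\sqrt M/\ell\rfloor,\quad\tau=\ell^{-4}\min(1,\rho_3),\quad\Lambda=\frac{\eta\sqrt s}{\ell\tau}\ge\ell^2(\eta\sqrt M)^{1/2}.
$$

We convert an instance of Assumption 2 into regression data. Step 1 follows Ma and Wu (2015), and Step 2 adapts the Bernoulli rotations of Brennan and Bresler (2020).

*Step 1.* Let $\varphi$ be the standard normal density. Replace each one by an $N(1/\ell,1)$ variable. Replace each zero by a variable with density proportional to $\{2\varphi(z)-\varphi(z-1/\ell)\}_+$, using rejection sampling.

The positive part matters only for $z>\ell\log2$, so a fair bit becomes standard normal up to total variation $e^{-\ell^2/5}$. Under the alternative, the resulting matrix $Y$ is thus, up to $o(1)$ in total variation, standard Gaussian noise plus $1/\ell$ on the planted submatrix. Let $S$ be the set of planted columns and $v=1_S/\sqrt s$.

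*Step 2.* Draw independent $\xi_1,\dots,\xi_n$, equal to each of $\pm1$ with probability $\alpha/20$ and zero otherwise. Draw independent Bernoulli$(\eta/K)$ variables $B_{ij}$, and form the $n\times M$ matrix

$$
R_{ij}=\xi_i(\eta/K-B_{ij})/\Lambda .
$$

With probability $1-o(1)$, at most $M$ rows are nonzero. Given such $\xi$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$
\Pr(\Lambda\|R\|\ge t)\le2M\exp\{-t^2/(2M\eta/K+2t/3)\}.
$$

Since $M\eta/K\le2\ell\eta\sqrt M$, we have $\|R\|\le1$ with probability $1-o(1)$. On this event, output the rows $x_i$ of

$$
X=RY+(I-RR^\top)^{1/2}Y',
$$

where $Y'$ is an independent $n\times p$ standard Gaussian matrix, together with responses $y_i\sim\nu_{\xi_i}$. The value of $a$ used in $\nu_0$ is specified next.

*The law of the output.* Fix the planted submatrix, and let $U_i$ be the sum of $B_{ij}$ over the planted rows $j$. The $U_i$ are independent Binomial$(K,\eta/K)$ variables. Given $R$, the noise in $X$ is standard Gaussian. Up to $o(1)$ in total variation, the pairs $(x_i,y_i)$ are therefore independent and identically distributed, with

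$$
x_i\mid\xi_i,U_i\ \sim\ N\{\xi_i\tau(1-U_i/\eta)v,\ I\}.
$$

Call case $i$ an outlier if $\xi_iU_i\ne0$. With $\eta'=1-(1-\eta/K)^K\le\eta$, this has probability $\delta'=\alpha\eta'/10\le\delta/10$. The other cases have law $H_v$ with

$$
a=\frac{\alpha(1-\eta')}{20(1-\delta')}\in[\alpha/40,\alpha/20].
$$

If $n\alpha\le s^2$, this is an admissible contaminated model. If $n\alpha>s^2$, then $\tau^2\le\rho_3^2\le\eta$, so $a\tau^2\le\delta/20$. By (8), the law of a case then dominates $(1-\delta)H_v^\circ$, which is again admissible.

*Step 3.* Suppose a polynomial-time estimator attains the error in (b), which is at most $\tau/10$. Run it for its allotted time, and let $\hat S$ index the $s$ largest entries of $\hat\theta$. Declare the alternative if at least $K$ rows of the original matrix each have at least $0.9s$ ones in $\hat S$.

Pair each index in $S\setminus\hat S$ with one in $\hat S\setminus S$. Each pair contributes at least $\tau^2/(2s)$ to $\|\hat\theta-\tau v\|^2$. Successful estimation thus gives $|S\setminus\hat S|\le s/50$, and the test has power at least $2/3-o(1)$.

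Under the null, Hoeffding's inequality bounds the probability that any $K\times s$ submatrix has density at least $0.9$ by $M^Kp^se^{-0.32Ks}=o(1)$. The error probabilities sum to at most $1/3+o(1)$, contradicting Assumption 2. ∎

### A.3 Proof of Theorem 3.4

Write $T(a)=a\rho_{\rm comp}(a)=\sqrt{as/n}+\delta+(a\delta^2s^2/n)^{1/4}$. Let $|f'|$ be the total variation measure of $f$, including its jumps. We use three properties.

(F1) $I_f(a)\le CI_f(a')$ for $a\le a'\le1/2$, and $I_f(1/2)\ge c$.

(F2) If $\int_Ef\le a$, then $|f'|(E)\le CI_f\{\min(a,1/2)\}$.

(F3) For $a\le1/2$, one of $\pm\epsilon$, centered at its upper $a$-quantile, satisfies Assumption 1(b) at level $a$ with $a/4\le\sigma\le\min\{1,Ca/I_f(a)\}$.

For log-concave $f$, the function $f\circ F^{-1}$ is nonnegative and concave with supremum one. Thus $I_f$ is concave and symmetric about $1/2$, which gives (F1). In the variable $w=F(y)$, the positive part of $f'$ consists of an atom at zero and a nonincreasing density. Its mass on $E$ is therefore at most $\sup_{w\le a}f\{F^{-1}(w)\}$. Treating the negative part symmetrically gives (F2).

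For (F3), choose the tail whose density $f_a$ at level $a$ is larger. By concavity, $f_a\ge a$, and the density lies in $[f_a/2,2f_a]$ between levels $a/2$ and $3a/2$. Hence $\sigma=a/(4f_a)$ works.

In the generalized Pareto case, $f\{F^{-1}(w)\}=(1-w)^{1+\beta}$ and $|f'|(\mathbb R)=2$. All three properties follow, using the lower tail and $\sigma=a/2$.

*Part (a).* Let $a$ attain $\mathcal R(f)$, and put $a'=\max(a,\ell^{2C_0+1}\alpha_{\rm comp})\le1/2$. By (3), $\rho_{\rm comp}(a')\le\ell^{-C_0}$ and $T(a')\lesssim T(a)$. Theorem 3.1(a) at level $a'$, with (F3) and (F1), gives error $\lesssim T(a')/I_f(a')\lesssim\mathcal R(f)$. The argument for exhaustive weights is identical.

*Part (b).* We use the moment-matching method of Diakonikolas et al. (2017), choosing the contamination separately on different ranges of the response. The envelope in case (I) below also appears in Diakonikolas et al. (2026).

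*Step 1: local variation of $f$.* Put $\tau=\ell^{-8}\mathcal R(f)$, $h=\ell\tau$ and $\varepsilon=\ell^{-3}$. Let $\bar f(y)$ and $\underline f(y)$ be the supremum and infimum of $f$ on $[y-h,y+h]$. Unimodality gives $\int\bar f\le1+2h\le2$. We claim that

$$
\int_E(\bar f-\underline f)\le\varepsilon T(a)\qquad\text{whenever } a=\int_E\bar f. \tag{9}
$$

By Fubini's theorem, the left side is at most $\int_{-h}^h|f'|(E+t)\,dt$. Each set $E+t$ has $f$-probability at most $a$. For $a\ge\alpha_{\rm comp}$, (F2) and the definition of $\mathcal R(f)$ bound the integral by $C\ell^{-7}T(a)$. For smaller $a$, (3) shows that the left side of (9) is at most

$$
\min(a,C\ell^{-7}\alpha_{\rm comp})\le C\ell^{-7/2}\sqrt{a\alpha_{\rm comp}}\le C\ell^{-7/2}T(a).
$$

This proves (9).

Let $j_0=\lceil\log_2n\rceil$ and $\kappa_j=2^{-j}$. Partition $\{\bar f>0\}$ into the sets $E_j=\{\kappa_j/2<1-\underline f/\bar f\le\kappa_j\}$ for $0\le j<j_0$, and a remainder $E_{j_0}$. With $a_j=\int_{E_j}\bar f$, (9) gives

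$$
a_j\kappa_j\le2\varepsilon T(a_j)\qquad(j<j_0). \tag{10}
$$

*Step 2: Hermite coefficients.* Let $u\sim N(0,1)$, and let $[u]$ be $u$ clipped to $[-\ell,\ell]$. Define

$$
G(u,y)=f(y-\tau[u])+n^{-2}\bar f(y),\qquad \nu(y)=E_uG(u,y),\qquad g_y=G(\cdot,y)/\nu(y)-1 .
$$

For $y\in E_j$ we have $|g_y|\le n^2$ and $E_u|g_y|\le\min\{2,(\bar f-\underline f)/\underline f\}\le4\kappa_j$.

Let $c_i(y)$ be the coefficients of $g_y$ in the orthonormal Hermite basis. Gaussian hypercontractivity (Nelson, 1973) states that $\sum_i\lambda^ic_i^2\le\|g_y\|_{L^{1+\lambda}}^2$ for $0\le\lambda\le1$. Taking $\lambda=1/\ell$ and using $\kappa_j\ge1/(2n)$ gives

$$
\sum_{i\ge1}\ell^{-i}c_i(y)^2\le C\kappa_j^2\qquad(y\in E_j). \tag{11}
$$

*Step 3: the outliers.* Define $H(u,y)\ge0$ on each $E_j$ by the first applicable rule.

(I) If $a_j\kappa_j\le\sqrt\varepsilon\,\delta$, put $H=\bar f(y)-f(y-\tau[u])$. Then $G+H$ does not depend on $u$.

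(II) If $a_j\kappa_j^2\le36\varepsilon^2s/n$, put $H=0$. This inequality holds for $j=j_0$.

(III) Otherwise, put $\eta_j=\sqrt\varepsilon\,\delta/a_j<\kappa_j$, $L(y)=-c_1(y)/\eta_j$ and $H=\eta_j\nu(y)e^{Lu-L^2/2}$.

In case (III), the failure of (I) and (II), together with (10), implies $a_j\kappa_j\le6\varepsilon(a_j\delta^2s^2/n)^{1/4}$. In particular $\delta>0$, and

$$
\frac{a_j\kappa_j^4}{\eta_j^2}\le\frac{6^4\varepsilon^3s^2}{n},\qquad
L^2\le\frac{C\ell\kappa_j^2}{\eta_j^2}\le C\ell\varepsilon s\le\frac s\ell . \tag{12}
$$

The second chain uses (11), and then divides the first bound by $a_j\kappa_j^2>36\varepsilon^2s/n$. For $i\ge1$, the $i$-th Hermite coefficient of $(G+H)/\nu$ is $c_i+\eta_jL^i/\sqrt{i!}$. It vanishes for $i=1$.

Each $E_j$ receives added mass at most $2\sqrt\varepsilon\,\delta$, so the total added mass is at most $\delta$.

For an $s$-subset $S$, let $v=1_S/\sqrt s$. Let $P_v$ have density proportional to $(G+H)(\langle v,x\rangle,y)$ with respect to $N(0,I)\otimes dy$. Undoing the clipping in $G$ and deleting its term $n^{-2}\bar f$ gives a law $\tilde P_v$ within $Cn^{-2}$ of $P_v$ in total variation. This law is a $\delta$-contamination of model (4) with $\theta_0=\tau v$.

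*Step 4: correlations.* Let $P_*$ be the product of $N(0,I)$ and the common $y$-marginal of the $P_v$. Set

$$
\Psi(v,v')=E_*\Big[\Big(\frac{dP_v}{dP_*}-1\Big)\Big(\frac{dP_{v'}}{dP_*}-1\Big)\Big],\qquad\lambda=\langle v,v'\rangle=\frac{|S\cap S'|}{s}.
$$

Given $y$, this expectation equals $\sum_{i\ge1}\lambda^i\tilde c_i(y)^2$, where $\tilde c_i$ are the Hermite coefficients of the likelihood ratio.

Suppose $|S\cap S'|\le\ell$, so that $\lambda\ell\le1$ and $\lambda L^2\le1$. Sets of type (I) contribute nothing. By (11), a set of type (II) contributes at most $C\lambda\ell a_j\kappa_j^2\le C\ell^{-4}/n$. By (11) and (12), a set of type (III) contributes at most

$$
Ca_j\lambda^2\Big(\ell^2\kappa_j^2+\eta_j^2\sup_{E_j}L^4\Big)\le C\lambda^2\ell^2\frac{a_j\kappa_j^4}{\eta_j^2}\le\frac{C\ell^{-5}}n .
$$

Summing over $j$ gives $\Psi\le C\ell^{-3}/n$. For arbitrary overlap, $|g_y|\le n^2$ and $L^2\le s$ give $0\le\Psi\le Cn^4e^{|S\cap S'|}$.

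For independent uniform $S,S'$, the condition $p\ge s^2$ implies $\Pr(|S\cap S'|=i)\le1/i!$. Therefore

$$
E\big[\Psi\,1\{|S\cap S'|>\ell\}\big]\le n^{-(\log\ell)/2}.
$$

*Step 5: the oracle.* Let the oracle answer $E_*\phi$ whenever this is permitted. Suppose it is not permitted under $\tilde P_v$, and let $e>1/n$ be the discrepancy between the two means. Then

$$
{\rm Var}_*\phi\le E_*\phi\,(1-E_*\phi)\le ne^2+e\le2ne^2 .
$$

Consequently, $|E_{P_v}\phi-E_*\phi|\ge e/2\ge\{{\rm Var}_*\phi/(8n)\}^{1/2}$. The variance is positive, because $P_v\ll P_*$.

Let $\mathcal B$ be the set of such $v$ for which the difference has a given sign, and let $\pi$ be its probability under uniform $S$. Averaging over $\mathcal B$ and applying Cauchy–Schwarz yields

$$
\frac1{8n}\le E(\Psi\mid v,v'\in\mathcal B)\le\frac{C\ell^{-3}}n+\pi^{-2}n^{-(\log\ell)/2}.
$$

Hence $\pi\le n^{-(\log\ell)/5}$.

Now fix the algorithm's random seed and run it with the answers $E_*\phi$. By a union bound over its queries, all these answers are permitted for a fraction $1-o(1)$ of the vectors $v$. For all those $v$, the output is the same vector.

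If one vector is within $\tau/2$ of both $\tau v$ and $\tau v'$, then $|S\cap S'|\ge s/2$, which has probability $o(1)$. So the output is within $\tau/2$ of $\tau v$ for only a fraction $o(1)$ of the $v$. Averaging over the seed proves (b). ∎

## References

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *Conference on Learning Theory*, 169–212.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, **46**, 1932–1960.

Chernozhukov, V. (2005). Extremal quantile regression. *The Annals of Statistics*, **33**, 806–839.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

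Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2024). Robust sparse estimation for Gaussians with optimal error under Huber contamination. arXiv:2403.10416.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, **64**.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, **35**, 73–101.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, **27**.

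Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Liu, L., Shen, Y., Li, T. and Caramanis, C. (2020). High dimensional robust sparse regression. *International Conference on Artificial Intelligence and Statistics*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics*, **43**, 1089–1116.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12**, 211–227.

SHQR. *Smoothed High-Quantile Regression in Low and High Dimensions under Data Contamination*. Manuscript.

Smith, R. L. (1994). Nonregular regression. *Biometrika*, **81**, 173–183.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science*.

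Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.
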